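# A Symmetry-Based Approach to Revising Knowledge Bases in Quasi-Polynomial Circuit Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how large a revised propositional knowledge base has to be, where size means the number of gates in an equivalent Boolean circuit. Dalal's operator does not have quasi-polynomial size unless all of NP has quasi-polynomial circuits. We show that this obstacle is not inherent in minimal change. For stratified knowledge bases with consistent strata, we construct an operator that selects only Dalal-minimal models, satisfies the AGM postulates and language splitting, and depends neither on syntax nor on the names of the letters. On $n$ letters, its output exceeds its input by at most $2^{(\log n)^{O(1)}}$ gates. We then prove that its worst-case size is optimal, up to polynomial rescaling, among all revision operators with these two invariances and a weak form of minimal change. In particular, on bases of 3-clauses, such an operator of polynomial size exists if and only if isomorphism to a fixed graph can always be tested by polynomial-size circuits.

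## 1 Introduction

A method for resolving conflicts should give up as little information as possible, and it should return something that can be stored and used. The two main families of methods each meet one of these demands. Formula-based methods, such as Disjunctive Maxi-Adjustment (DMA) (Benferhat et al. 2004), keep as many formulae as possible in each stratum. Their result is described by a small circuit that counts satisfied formulae. However, they depend on syntax and can lose unrelated beliefs: revising $\{a\wedge b\}$ by $\neg a$ loses $b$. Model-based methods, such as Dalal's (Dalal 1988), avoid both defects, but they return a set of models.

Qi, Liu and Bell (2005) brought the two families into one framework for stratified bases, and extended Dalal's operator to a stratified operator called DR. They asked how a revision operator should be chosen, and suggested comparing operators by their complexity and by the size of the revised bases.

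The closest earlier work on size is (Cadoli et al. 1999). It shows that the operators of Dalal, Satoh, Weber, Borgida, Winslett and Forbus have no logically equivalent results of polynomial size unless the polynomial hierarchy collapses. Dalal's result does have a short description with new, existentially quantified letters, but model checking from that description is NP-hard. These theorems concern individual operators. They do not say whether the explosion is forced by the principles that make model-based revision attractive.

We address this question for all operators at once, measuring size by circuits, that is, formulae whose subformulae may be shared.

1. We define an operator SR that refines DR, satisfies the stratified AGM postulates and language splitting, and is invariant under equivalence and renaming. Each revision adds only quasi-polynomially many gates, so the bound survives iteration.
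2. Every invariant operator with a weak form of minimal change must be able to describe arbitrary orbits of permutation groups, and such orbits are all that SR needs. So SR has optimal worst-case size in this class, up to polynomial rescaling. On bases of 3-clauses, polynomial size is attainable exactly when graph isomorphism is *compilable*, meaning that it takes polynomial time after one graph has been preprocessed into a structure of polynomial size.
3. On bases of clauses of bounded length, inference with an explicit version of SR is $\Delta_2^p$-complete. On arbitrary bases, it takes polynomial time with an NP oracle once a random bit sequence, independent of the input, has been fixed.

The idea is to break those ties of Dalal's ordering that symmetry does not force, and to recognize the remaining ties with the string isomorphism algorithm of (Babai 2016). Canonical labelling has been used to break ties fairly in voting (Xia 2024). We know of no earlier connection between isomorphism testing and the size of revised bases.

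Section 2 fixes notation, and Section 3 states the postulates and the size measure. Section 4 develops two tools. The operator is presented in Section 5, and Section 6 proves matching lower bounds in two cases. Section 7 concludes.

## 2 Stratified Knowledge Bases

Let $\mathcal P$ be an alphabet of $n$ letters. An interpretation is identified with the set of literals it makes true, and $Mod(\phi)$ is the set of models of $\phi$. Formulae may be given as circuits with binary $\wedge,\vee$ and unary $\neg$. The size $\|\phi\|$ is the number of gates; letters and constants are free. A finite set of formulae is identified with its conjunction.

A *stratified knowledge base* is a sequence $K=(S_1,\dots,S_m)$ of finite sets of formulae, with $S_1$ the most reliable. As in (Qi et al. 2005), each stratum must be consistent, while their union need not be. We put $\|K\|=\sum_i(\|S_i\|+1)$, and write $K\equiv K'$ when corresponding strata are equivalent. A base with one stratum is written $S$. In a *$k$-clause base*, every stratum consists of clauses with at most $k$ literals.

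A *renaming* is a bijection $g$ from the literals of one alphabet to those of another that commutes with negation. It acts on formulae, bases and interpretations, and preserves the Hamming distance $dist$. The group $Aut(K)$ consists of the renamings $g$ of $\mathcal P$ onto itself with $gK\equiv K$.

## 3 Revision Operators and Their Size

Let $dist(S,\omega)$ be the least distance from $\omega$ to a model of $S$. The models of $K\circ_{DR}\phi$ are the models of $\phi$ that lexicographically minimize
$$(dist(S_1,\omega),\dots,dist(S_m,\omega))$$
(Qi et al. 2005, Proposition 3). For one stratum this is Dalal's operator.

We consider operators defined over all finite alphabets, and the following postulates. The first six are the stratified versions, from (Qi et al. 2005), of the AGM postulates in (Katsuno and Mendelzon 1991).

- **(D1)** If $\phi$ is consistent, so is $K\circ\phi$.
- **(D2)** $K\circ\phi\vdash\phi$.
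- **(D3)** If $\phi\wedge\bigwedge_iS_i$ is consistent, it is equivalent to $K\circ\phi$.
- **(D4)** If $K\equiv K'$ and $\phi\equiv\phi'$, then $K\circ\phi\equiv K'\circ\phi'$.
- **(D5)** $(K\circ\phi)\wedge\psi\vdash K\circ(\phi\wedge\psi)$.
- **(D6)** If $(K\circ\phi)\wedge\psi$ is consistent, the converse of (D5) holds.
- **(Sym)** $gK\circ g\phi\equiv g(K\circ\phi)$ for every renaming $g$.
- **(Spl)** If $(K',\phi')$ and $(K'',\phi'')$ have disjoint alphabets and $S_i=S_i'\cup S_i''$ for all $i$, then $K\circ(\phi'\wedge\phi'')\equiv(K'\circ\phi')\wedge(K''\circ\phi'')$.
- **(Min)** $K\circ\phi\vdash K\circ_{DR}\phi$.

(Sym) is a form of language independence (Marquis and Schwind 2014), and (Spl) is a form of the relevance axiom of (Parikh 1999). For lower bounds, (Min) can be replaced by either of two weaker conditions on bases with one stratum.

- **(Ine)** If $S\vdash\psi$ and $\psi$ shares no letter with $\phi$, then $S\circ\phi\vdash\psi$.
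- **(App)** For some constant $0<\varepsilon\le1$, every model $\omega$ of $S\circ\phi$ satisfies $dist(S,\omega)\le n^{1-\varepsilon}\min_{\omega'\models\phi}dist(S,\omega')$.

**Definition 1** *An operator is* conservative *if it satisfies (D1), (D2), (D4), (Sym), and at least one of (Ine) and (App). It is* strongly conservative *if it satisfies (D1)–(D6), (Sym), (Spl) and (Min).*

Since (Min) implies (App), strongly conservative operators are conservative.

**Definition 2** *The* length *of an input $(K,\phi)$ is $n+\|K\|+\|\phi\|$. We write $size_\circ(N)$ for the least $s$ such that, for every input of length at most $N$, some circuit with at most $s$ gates is equivalent to $K\circ\phi$.*

The next proposition is a variant of the negative result of (Cadoli et al. 1999).

**Proposition 1** *If Dalal's operator has quasi-polynomial size, then every language in NP has quasi-polynomial circuits.*

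**Proof:** Let $R(x,y)$ be a satisfiable circuit, with $y=(y_1,\dots,y_t)$. Put
$$S=R\wedge\bigwedge_j(y'_j\leftrightarrow\neg y_j),\qquad \phi=\bigwedge_j(\neg y_j\wedge\neg y'_j).$$
A model of $S$ and a model of $\phi$ always differ on exactly $t$ of the letters $y_j,y_j'$. Hence $S\circ_{DR}\phi\equiv\phi\wedge\exists y\,R(x,y)$. Now take $R$ to be an NP verifier. ∎

The same instance shows why a small operator should be expected to break ties. Let $R$ state $x=f(y)$, where $f:\{0,1\}^t\to\{0,1\}^{2t}$ is injective. Suppose a circuit accepts a fraction $\rho$ of Dalal's models and nothing else. With $y,y'$ set to false, it distinguishes a random output of $f$ from a uniform string with advantage $\rho(1-2^{-t})$. So if some injective pseudorandom generator is secure against quasi-polynomial circuits, every refinement of DR of quasi-polynomial size must sometimes discard almost all DR models.

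The following two functions will govern the size of revision.

**Definition 3** *$I(r)$ is the largest circuit complexity of an orbit $\{gs:g\in G\}$, where $s$ is a bit string of length at most $r$ and $G$ is a group of permutations of its positions. $J(r)$ is the largest circuit complexity of the isomorphism class of a graph with at most $r$ vertices, graphs being given by their adjacency bits.*

We call string isomorphism *compilable* if $I$ is polynomially bounded, and graph isomorphism compilable if $J$ is. This is compilability in the sense of (Cadoli et al. 2002), with $(G,s)$ or the first graph as the fixed part.

We use two published algorithms. Both take generators of a permutation group $G$ of degree $r$.

- Whether an element of $G$ maps one given string to another is decidable in time $2^{(\log r)^{O(1)}}$ (Babai 2016, Theorem 1.1.1; see Helfgott 2017 for the corrected analysis).
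- Membership in $G$ is decidable in polynomial time (Furst et al. 1980).

Every such $G$ has a generating set of at most $\log_2 r!$ elements. Simulating the first algorithm by a circuit therefore gives
$$I(r)\le 2^{(\log r)^{O(1)}}.\tag{1}$$

## 4 Blocks and Canonical Labellings

We first divide a base into independent parts. For $X\subseteq\mathcal P$, let $\omega[X]\omega'$ be the interpretation that agrees with $\omega$ on $X$ and with $\omega'$ elsewhere. The set $X$ *splits* $K$ if every $Mod(S_i)$ is closed under this operation. Equivalently, every $Mod(S_i)$ is the product of its projections to $X$ and $\mathcal P\setminus X$. We write $K_X$ for the base over $X$ whose strata define the projections to $X$. A *block* is a minimal nonempty set that splits $K$.

The following lemma is a stratified version of Parikh's finest splitting (Parikh 1999; see Emelyanov and Ponomaryov 2015 for algorithmic work).

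**Lemma 1** *(a) The blocks partition $\mathcal P$, and each $Mod(S_i)$ is the product of its projections to the blocks. (b) If $X$ splits $K$ and $Y\subseteq X$, then $Y$ splits $K$ iff it splits $K_X$. (c) The blocks $X$ and the bases $K_X$ can be computed in polynomial time with an NP oracle. If $K$ is a $k$-clause base, each $K_X$ can be taken to be one.*

**Proof:** (a) Splitting sets are closed under complement. They are closed under intersection because $\omega[X\cap Y]\omega'=(\omega[X]\omega')[Y]\omega'$. So they form a Boolean algebra, whose atoms are the blocks. Combining models one block at a time gives the product property.

(b) Write $Mod(S_i)=A\times B$, with $A$ over $X$ and $B$ nonempty. Combining $(\alpha,\gamma)$ and $(\alpha',\gamma')$ along $Y$ gives $(\alpha[Y]\alpha',\gamma')$. Thus $A\times B$ is closed under the operation iff $A$ is.

(c) Use the oracle to find a model $\nu_i$ of each $S_i$. If $X$ splits $K$, then $K_X$ is obtained by substituting, in each $S_i$, the values of $\nu_i$ for the letters outside $X$. This does not lengthen clauses. Whether a given set splits a given base is a coNP question.

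List the letters as $p_1,\dots,p_n$. Let $K^j$ be obtained by the same substitution for the letters after $p_j$, so that $K^n=K$. Suppose $Y\subseteq\{p_1,\dots,p_{j-1}\}$ splits $K^j$. Fixing $p_j$ changes only the factor outside $Y$, and leaves that factor nonempty. So $Y$ splits $K^{j-1}$ with the same projection. By (b), $Y$ is then a block of $K^j$ iff it is a block of $K^{j-1}$.

Hence the blocks of $K^j$ that avoid $p_j$ are exactly the blocks of $K^{j-1}$ that split $K^j$. The remaining letters form the block of $p_j$. Iterating over $j$ takes $O(n^2)$ queries. ∎

Next we name the letters of a block in a way that depends only on its meaning. Let $L=(T_1,\dots,T_m)$ be a base over an alphabet $X$ of $r$ letters. A *labelling* is a renaming from $X$ to a fixed ordered alphabet of $r$ letters, whose interpretations we identify with $\{0,1\}^r$. The *table* of a labelling $g$ has a bit at each position $(i,z)\in\{1,\dots,m\}\times\{0,1\}^r$, equal to $1$ iff $z\models gT_i$. Positions are ordered lexicographically.

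Fix an infinite bit sequence $\beta=\beta_1\beta_2\cdots$, the same for all inputs.

**Algorithm 1:** Labelling$(L)$

Data: a stratified knowledge base $L$;

Result: a set $\Lambda(L)$ of labellings

```
begin
  Λ ← all labellings;  t ← 0;
  while two members of Λ have different tables do
      q ← the first position at which two such tables differ;
      t ← t + 1;
      Λ ← {g ∈ Λ : the table of g has bit β_t at q};
  return Λ
end
```

The set $\Lambda$ is stored as the list of conditions imposed so far. Membership can be tested by evaluating the strata, and $q$ is found by prefix search with an NP oracle.

**Lemma 2** *For every $\beta$, Algorithm 1 terminates. The members of $\Lambda(L)$ share one table $\tau(L)$, and $\Lambda(L)=g\,Aut(L)$ for any member $g$. If $L'\equiv hL$ for a renaming $h$, then $\tau(L')=\tau(L)$ and $\Lambda(L')=\Lambda(L)h^{-1}$.*

**Proof:** Each round replaces $\Lambda$ by a nonempty proper subset. Membership depends only on the table, so the final set consists of all labellings with one table. Two labellings $g,g'$ have the same table iff $g^{-1}g'\in Aut(L)$. Finally, the table of $gh^{-1}$ for $L'$ equals that of $g$ for $L$. The two runs therefore choose the same positions and keep the same tables. ∎

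Call $\beta$ *good* if there is a constant $c$ such that, for every $\ell$, Algorithm 1 performs at most $(\ell+1)^2+c$ rounds on every base encoded in $\ell$ bits. Encodings list the alphabet, so $r\le\ell$.

Part (a) below uses the counting behind small witness sets (Kushilevitz et al. 1996). Randomness and an NP oracle were used to remove dependence on syntax in (Agrawal and Thierauf 2000). Part (b) is the clause elimination argument of (Valiant 1984).

**Lemma 3** *(a) A uniformly random $\beta$ is good with probability one. (b) For $\beta=111\cdots$, Algorithm 1 performs at most $m(2r+1)^k$ rounds on a $k$-clause base.*

**Proof:** (a) Fix $L$, and consider the prefixes of length $t$ on which at least $t$ rounds occur. They lead to pairwise disjoint nonempty sets of labellings: where two prefixes first differ, they impose opposite bits at the same position. So there are at most $2^rr!\le2^{\ell^2}$ such prefixes, and the probability of at least $t$ rounds is at most $2^{\ell^2-t}$.

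Take $t=(\ell+1)^2+c$. Summing over the at most $2^\ell$ bases of each length bounds the probability of any failure by $\sum_{\ell\ge1}2^{-\ell-1-c}<2^{-c}$. Now let $c$ tend to infinity.

(b) Suppose a round chooses $(i,z)$. For some current $g\in\Lambda$, the interpretation $z$ falsifies a clause $C$ of $gT_i$. Every earlier chosen position $(i,z')$ has $z'\models gT_i$, and hence $z'\models C$. So different rounds with the same $i$ yield different clauses $C$. There are at most $(2r+1)^k$ clauses. ∎

## 5 Symmetry-based Approach to Revision

Let $X$ be a block of $K$, and let $\alpha$ be the restriction of $\omega$ to $X$. The block is *intact* in $\omega$ if $\alpha$ satisfies every stratum of $K_X$. Otherwise it is *damaged*, and its *type* is
$$\bigl(\,|X|,\ \tau(K_X),\ \min\{g\alpha:g\in\Lambda(K_X)\}\,\bigr).$$
Strings, tables and types are ordered lexicographically.

The *profile* $M_K(\omega)$ is the multiset of the types of the damaged blocks. Of two profiles, the smaller is the one with lower multiplicity at the largest type where they differ.

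**Definition 4** *The* cost *of $\omega$ is*
$$c_K(\omega)=\bigl(dist(S_1,\omega),\dots,dist(S_m,\omega),\ M_K(\omega)\bigr),$$
*and costs are ordered lexicographically. The models of the* symmetry-based revision *$K\circ_{SR}\phi$ are the models of $\phi$ of least cost.*

Costs are added componentwise, with multiplicities adding in profiles. This addition is strictly increasing in each argument. The operator depends on $\beta$, which we omit from the notation.

**Example 1** Consider the running example of (Qi et al. 2005): $\phi=c$, $S_1=\{a\vee b\}$, $S_2=\{\neg a,\neg b,\neg c\vee b,d,e\}$ and $S_3=\{\neg c\vee\neg d\}$. The blocks are $\{a,b\}$, $\{c,d\}$ and $\{e\}$. DR has two models, with true letters $\{a,c,d,e\}$ and $\{b,c,d,e\}$. Exchanging $a$ and $b$ is an automorphism of $K$, although the syntax of $S_2$ hides this. So SR keeps both models, whereas DMA keeps only the second.

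**Example 2** Let $S=\{a,\ b\vee c\}$ and $\phi=\neg a\vee(\neg b\wedge\neg c)$. Either block, $\{a\}$ or $\{b,c\}$, can be damaged at distance one, and Dalal's operator keeps both options. No symmetry relates them. The first has the smaller type, so $S\circ_{SR}\phi\equiv\neg a\wedge(b\vee c)$. All three models of the intact block survive.

**Lemma 4** *(a) The interpretations of a block $X$ that are damaged with a given type form either the empty set or one orbit of $Aut(K_X)$. (b) Interpretations with the same profile have the same cost.*

**Proof:** (a) Being damaged is invariant under $Aut(K_X)$. By Lemma 2, the set $\{g\alpha:g\in\Lambda(K_X)\}$ is the image of the orbit of $\alpha$ under one fixed labelling. Different orbits have disjoint images, and hence different minima.

(b) By Lemma 1(a), $dist(S_i,\omega)$ is the sum of the corresponding distances in the blocks. An intact block contributes zero. A block of type $(r,\tau,z)$ contributes the distance from $z$ to $\{z':\tau(i,z')=1\}$, which the type determines. ∎

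**Theorem 1** *For every $\beta$, the operator $\circ_{SR}$ is strongly conservative.*

**Proof:** Minimizing a total pre-order over $Mod(\phi)$ gives (D1), (D2), (D5) and (D6). The least possible cost, with zero distances and an empty profile, is attained exactly by the models of all strata. This gives (D3). Distances are compared before profiles, which gives (Min).

If $K'\equiv hK$, then $h$ maps the blocks of $K$ to those of $K'$. It preserves distances and, by Lemma 2, types. Hence $c_{K'}(h\omega)=c_K(\omega)$, which gives (D4) and (Sym).

In the setting of (Spl), Lemma 1(b) shows that the blocks of $K$ are those of $K'$ together with those of $K''$. Therefore
$$c_K(\omega'\cup\omega'')=c_{K'}(\omega')+c_{K''}(\omega'').$$
Since addition is strictly increasing, this sum is least on $Mod(\phi')\times Mod(\phi'')$ iff both terms are least. ∎

We now turn to the size of the result.

**Theorem 2** *For every $\beta$, $K$ and $\phi$, the base $K\circ_{SR}\phi$ is equivalent to a circuit with at most*
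$$\|K\|+\|\phi\|+n^2I(2n)+O(n^3)\ \le\ \|K\|+\|\phi\|+2^{(\log n)^{O(1)}}$$
*gates.*

**Proof:** We may assume that $\phi$ is consistent. Let $M^*$ be the profile of a model of $\phi$ of least cost. By Lemma 4(b), the circuit must accept exactly the models of $\phi$ with profile $M^*$.

For each block $X$ and each type $\theta$ in $M^*$, let $e_{X,\theta}$ state that $X$ is damaged with type $\theta$. There are at most $n^2$ such pairs. Regard an interpretation of $X$ as a bit string indexed by the $2|X|$ literals, which $Aut(K_X)$ permutes. By Lemma 4(a), $e_{X,\theta}$ can be computed from the literals with at most $I(2n)$ gates. Put $u_X=\bigvee_\theta e_{X,\theta}$.

The profile equals $M^*$ iff both of the following hold:

1. for each $\theta$ in $M^*$, the number of true $e_{X,\theta}$ equals the multiplicity of $\theta$;
2. every block $X$ with $u_X$ false is intact.

The first condition takes $O(n^3)$ gates. For the second, fix a model $\nu_i$ of each $S_i$. For each letter $p$ in a block $X$, compute $p\vee u_X$ and $p\wedge\neg u_X$. In the circuit for $S_i$, replace the input $p$ by the former if $\nu_i\models p$, and by the latter otherwise.

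This evaluates $S_i$ on the interpretation that agrees with $\nu_i$ on the blocks where $u_X$ is true, and with the input elsewhere. By Lemma 1(a), all $m$ evaluations succeed iff condition 2 holds.

Finally, conjoin the two conditions with $\phi$. Each stratum and $\phi$ has been used once, which gives the first bound. The second follows from (1). ∎

The input enters this bound with coefficient one, so induction gives the following.

**Corollary 1** *If $K$ is revised by $\phi_1,\dots,\phi_t$ in turn, each result serving as the single stratum of the next base, then the final result has a circuit with at most $\|K\|+\sum_j\|\phi_j\|+t\cdot2^{(\log n)^{O(1)}}$ gates.*

It remains to consider the cost of computing the operator.

**Theorem 3** *Suppose that either (a) $\beta$ is good and its bits are available to the algorithm, or (b) $\beta=111\cdots$ and $K$ is a $k$-clause base for a fixed $k\ge1$. Then $K\circ_{SR}\phi\vdash\psi$ can be decided in polynomial time with an NP oracle. A circuit meeting the second bound of Theorem 2 can be built in quasi-polynomial time with polynomially many oracle calls. In case (b), inference is $\Delta^p_2$-complete.*

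**Proof:** Inconsistent $\phi$ is detected by one query. Otherwise, compute the blocks and the conditions defining each $\Lambda(K_X)$, using Lemmas 1 and 3, and find one member of each $\Lambda(K_X)$. Two tables can be compared by searching for their first difference. We can therefore replace each pair $(|X|,\tau(K_X))$ by its rank, starting from one, among the pairs that occur.

A cost is now encoded by a bit string of polynomial length. It lists the distances, followed by the types in decreasing order, padded with zeros to $n$ entries. With fields of fixed width, this encoding preserves order.

For a formula $\chi$ and a bound $c$, the statement "some model of $\chi$ has cost at most $c$" is in NP. Guess the model $\omega$, a model $\omega_i$ of each $S_i$, and a labelling in $\Lambda(K_X)$ for each damaged block. Use these in place of the minima in the definition of cost. The value obtained is at least $c_K(\omega)$, with equality for some guess.

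Binary search with $\chi=\phi$ now gives the least cost $c^*$, and thus $M^*$. The entailment holds iff no model of $\phi\wedge\neg\psi$ has cost at most $c^*$.

To build the circuit, fix $g\in\Lambda(K_X)$. A renaming $h$ lies in $Aut(K_X)$ iff $gh\in\Lambda(K_X)$, which can be tested in polynomial time. For each $j$ and each literal $l$, use the oracle to find an automorphism, if there is one, that fixes the first $j-1$ letters and sends the $j$th to $l$. These are coset representatives along a stabilizer chain, so they generate $Aut(K_X)$.

For a type $\theta=(r,\tau,z)$ in $M^*$, the predicate $e_{X,\theta}$ is false unless $(r,\tau)=(|X|,\tau(K_X))$. In that case it defines the orbit of $g^{-1}z$. Simulating Babai's algorithm on these data gives the circuits required in Theorem 2.

For hardness, take $S_i=\{p_i\}$ for $i=1,\dots,n$. If $\phi$ is consistent, the only model of the result is the lexicographically greatest model of $\phi$. Deciding its last bit is $\Delta_2^p$-complete (Krentel 1988). ∎

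In case (a), the bits of $\beta$ act as polynomial advice that does not depend on the input.

## 6 Optimality in Two Cases

Small results are easy to obtain if either symmetry or minimal change is abandoned. Return $\phi\wedge\bigwedge_iS_i$ when it is consistent. Otherwise, returning the first DR model in a fixed order satisfies (D1)–(D6) and (Min), while returning $\phi$ satisfies (D1)–(D6) and (Sym). We now show that the two requirements together force an operator to describe orbits.

**Lemma 5** *Divide the alphabet of $S$ into visible and auxiliary letters. Let $G$ be a group of permutations of the letters that preserves both parts and preserves $Mod(S)$. Suppose the projection $O$ of $Mod(S)$ to the visible letters is a single $G$-orbit. For every conservative operator $\circ$, there is an input $(S^*,\phi)$, of length polynomial in $n+\|S\|$, such that $O$ is defined by $S^*\circ\phi$ after substituting constants and identifying letters. The base $S^*$ consists of $S$ and possibly some binary clauses.*

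**Proof:** Suppose first that (Ine) holds. Take $S^*=S$, and let $\phi$ state that all auxiliary letters are false. Apply (Ine) to a formula over the visible letters that defines $O$. Together with (D2), this gives
$$Mod(S\circ\phi)\subseteq O\times\{0\}.$$
The left side is nonempty by (D1), and is $G$-invariant by (D4) and (Sym). The right side is one orbit, so equality holds.

Suppose now that (App) holds. Put $t=\lfloor n^{2/\varepsilon}\rfloor+1$, and give each visible letter $t-1$ further copies. Add clauses making the copies equivalent to the original, both to $S$ and to the preceding $\phi$. Let $G$ permute the copies along with the originals.

There are at most $nt$ letters. Setting the auxiliary letters of a model of $S^*$ to false gives a model of $\phi$ at distance at most $n$. So every model of $S^*\circ\phi$ has distance from $S^*$ at most
$$(nt)^{1-\varepsilon}n\le n^2t^{1-\varepsilon}<t.$$
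A model of $\phi$ whose visible part is outside $O$ has distance at least $t$. Hence every selected model has its visible part in $O$. As before, nonemptiness and invariance force all of $O$ to occur. Identify the copies and set the auxiliary letters to false. ∎

### 6.1 Case 1: Arbitrary knowledge bases

In this case the input, like the output, may be any circuit.

**Theorem 4** *For every conservative operator $\circ$, there is a constant $c$ such that $I(r)\le size_\circ(r^c)$ for all $r\ge2$. Consequently,*
$$size_{\circ_{SR}}(N)\le N^2\,size_\circ\bigl((2N)^c\bigr)+O(N^3).$$
*Moreover, the following are equivalent:*

1. *some conservative operator has polynomial size;*
2. *some strongly conservative operator has polynomial size;*
3. *string isomorphism is compilable.*

**Proof:** Let $G$ permute $\{1,\dots,r\}$, and let $s\in\{0,1\}^r$. Use visible letters $x_u$ and auxiliary letters $y_{ui}$. Let $S$ have one model for each $h\in G$, given by
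$$y_{ui}=1\iff h(i)=u,\qquad x_{h(i)}=s_i.$$
The permutation $h$ can be read from $y$, and membership in $G$ takes polynomial time. So $S$ has a circuit of size polynomial in $r$.

Let $g\in G$ send $x_u$ to $x_{g(u)}$ and $y_{ui}$ to $y_{g(u)i}$. This sends the model for $h$ to the model for $gh$. The visible projection is the orbit of $s$, so Lemma 5 gives the first inequality. The second follows from Theorem 2.

The first inequality shows that 1 implies 3. Theorems 1 and 2 show that 3 implies 2, and 2 implies 1 by definition. ∎

### 6.2 Case 2: Knowledge bases of short clauses

For clauses of bounded length, graphs take the place of general groups.

**Lemma 6** *Fix $k$, and let $L=(T_1,\dots,T_m)$ be a $k$-clause base on at most $n$ letters. Every orbit of $Aut(L)$ on interpretations can be recognized from the literals with $J(O(n^{3k}))$ gates.*

**Proof:** For an interpretation $\alpha$, form a coloured graph with a vertex for each literal and a vertex for each nonempty clause of at most $k$ literals. Join complementary literals, and join each clause to its literals. Colour a literal by its truth value in $\alpha$. Colour a clause $C$ by the set $\{i:T_i\vdash C\}$, keeping clause colours distinct from literal colours.

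An isomorphism between the coloured graphs for $\alpha$ and $\alpha'$ is exactly a renaming that sends $\alpha$ to $\alpha'$ and preserves the short clauses entailed by each $T_i$. Each $T_i$ is equivalent to those clauses. So the graphs are isomorphic iff $\alpha$ and $\alpha'$ lie in the same orbit.

To remove the colours, let $v=O(n^k)$ be the number of vertices, and number the at most $v$ colours from one. For colour $t$, add a marker vertex adjacent to all vertices of that colour and to $t(v+1)$ new leaves. The leaves have degree one, and the original vertices have degrees in $[2,v]$. Marker $t$ has degree in $[t(v+1),\,t(v+1)+v]$. These ranges are disjoint, so isomorphisms fix each marker and preserve the original colours.

The new graph has $O(v^3)$ vertices, and each of its adjacency bits is a constant or a literal evaluated in $\alpha$. Apply the circuit for the appropriate isomorphism class. ∎

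**Lemma 7** *Let $H$ be a graph on $\{1,\dots,r\}$, with $r\ge2$. In each of the following cases, there is an input $(S,\phi)$ of length polynomial in $r$ such that $S\circ\phi$ defines the isomorphism class of $H$ after substituting constants and identifying letters:*

*(a) $\circ$ is conservative, and $S$ is required to be a 3-clause base;*

*(b) $\circ$ is strongly conservative, and $S$ is required to consist of binary Horn clauses.*

**Proof:** In both parts, the visible letters $x_{uv}=x_{vu}$, for $u\ne v$, describe a graph. A permutation of $\{1,\dots,r\}$ acts on the indices $u,v$, leaving $i,j$ fixed.

(a) Use auxiliary letters $y_{ui}$ for $1\le i\le r$ and $w_{ui}$ for $0\le i\le r$. Take the clauses
$$w_{u0},\qquad \neg w_{u,i-1}\vee y_{ui}\vee w_{ui},\qquad\neg w_{ur},\qquad \neg y_{ui}\vee\neg y_{vi}\quad(u\ne v).$$
Values of $w$ satisfying them exist iff every row of $y$ has a true entry and every column has at most one. This holds iff $y$ is a permutation matrix.

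For $u\ne v$ and $i\ne j$, add $\neg y_{ui}\vee\neg y_{vj}\vee x_{uv}$ if $ij$ is an edge of $H$, and $\neg y_{ui}\vee\neg y_{vj}\vee\neg x_{uv}$ otherwise. The clause set is invariant, and its visible projection is the isomorphism class of $H$. Apply Lemma 5.

(b) Use a letter $y_{uvij}$ for each $u\ne v$ and $i\ne j$, standing for the partial map $u\mapsto i,\ v\mapsto j$. Include $\neg y\vee\neg y'$ whenever the union of the two maps is not an injective function. Include $\neg y_{uvij}\vee x_{uv}$ if $ij$ is an edge of $H$, and $\neg y_{uvij}\vee\neg x_{uv}$ otherwise. Let $\phi$ state that all $y$-letters are true.

A model of $S$ has at most one true $y$-letter for each ordered pair $(u,v)$. If it has $r(r-1)$ true $y$-letters, they describe an isomorphism from the graph $x$ to $H$. Conversely, every such isomorphism gives a model with that many. Hence the models of $\phi$ nearest to $S$ are exactly those whose visible part is isomorphic to $H$.

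These models form one orbit. By (Min), the result is contained in it. By (D1), (D4) and (Sym), the result is nonempty and invariant, so it is the whole orbit. ∎

Lemmas 6 and 7 give the characterization for clauses.

**Theorem 5** *Fix $k\ge2$. Some strongly conservative operator has polynomial size on $k$-clause bases iff graph isomorphism is compilable. For $k\ge3$, the same equivalence holds for conservative operators. When these conditions hold, SR has polynomial size on $k$-clause bases.*

**Proof:** Substituting constants and identifying letters adds no gates. So, by Lemma 7, an operator of the stated kind makes $J$ polynomially bounded.

Conversely, each $K_X$ is a $k$-clause base by Lemma 1(c). Lemma 6 therefore allows $I(2n)$ to be replaced by $J(O(n^{3k}))$ in the proof of Theorem 2. If $J$ is polynomially bounded, SR has polynomial size on these bases, and it is strongly conservative by Theorem 1. ∎

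If the output too must consist of clauses, the lower bound is unconditional.

**Corollary 2** *For every conservative operator, there are inputs of length $r^{O(1)}$, with 3-clause bases, whose results are not equivalent to any set of fewer than $\binom{2r}{r+1}$ clauses.*

**Proof:** Apply Lemma 7(a) to a star with $r$ edges together with $r$ isolated vertices. Set all adjacency bits not incident with vertex $1$ to false. None of these operations increases the number of clauses, and the resulting formula states that exactly $r$ of $2r$ letters are true.

Every assignment with $r+1$ true letters must falsify some clause. That clause must contain the negations of all those $r+1$ letters, since otherwise it would also exclude an assignment with $r$ true letters. So it excludes only one such assignment. ∎

## 7 Conclusions

We have shown that the AGM postulates, Dalal-minimal change, language splitting, and invariance under equivalence and renaming are jointly compatible with revised bases of quasi-polynomial circuit size. For the size criterion suggested by Qi, Liu and Bell, the operator SR is optimal among conservative operators, in the worst case and up to polynomial rescaling. The price is that it breaks ties between inequivalent changes by convention. Under the cryptographic assumption of Section 3, no refinement of DR of comparable size can avoid breaking ties.

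We have not decided whether polynomial size is attainable. By Theorem 5, on bases of 3-clauses this is exactly the question of whether graph isomorphism is compilable.

Two further questions remain. Our upper bound uses shared subformulae, and we do not know whether it holds for formulae written as trees. We also do not know whether the advice in Theorem 3(a) can be removed.
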